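# When Can Trusted Predictions Be Computed? Point-wise Validity and the Size of Craig Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point-wise valid learner may abstain, but it must be right at every instance on which it answers. We determine when this guarantee can be obtained efficiently, for deterministic labels and with both classes and learners given by polynomial-size circuits. All classes of bounded star number have efficient point-wise valid learners if and only if propositional Craig interpolants have polynomial-size circuits. For classes of polynomial sample complexity, the same holds with interpolation among polynomially many formulas. If Craig interpolants must be large, as they must when one-way functions secure against circuits exist, then the failure is extreme. Some class of VC dimension one is PAC learnable in polynomial time and has a point-wise valid learner whose sample size does not depend on the input length. Yet, at infinitely many input lengths, any efficient learner is essentially no better than memorizing the sample and guessing elsewhere.

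## 1 INTRODUCTION

A small average error says little about any one prediction. Ananthakrishnan et al. [2021] therefore distinguish three levels at which a learner's output can be valid: over the domain, on regions, and at single points. Their learners output sets of labels, and are also required to output a singleton on most of the domain. They show how prior knowledge makes the finer levels attainable. For example, a region can be trusted when all hypotheses that fit the sample nearly agree on it, a property they call *decisiveness*. They close by asking how computational efficiency affects these guarantees.

Computation may of course be an obstacle when ordinary learning is already hard. The question specific to trusted prediction is a different one. Suppose that an accurate classifier can be learned efficiently, and that few examples suffice for point-wise validity. Can point-wise validity then be achieved efficiently?

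We show that this question is equivalent to an old one in logic. A learner that answers at a point asserts that no admissible hypothesis has the other label there. When few examples suffice, any long enough list of such assertions contains a true one, and the learner has to find it. For lists of length two, this is the task performed by a Craig interpolant. We prove reductions in both directions. Under standard assumptions they show that the guarantees of Ananthakrishnan et al. cannot in general be made efficient, and they identify the exact assumption needed for such a lower bound.

### 1.1 RELATED WORK

Learning without errors but with abstentions goes back to Rivest and Sloan [1988]. It was developed by Kivinen [1995] and El-Yaniv and Wiener [2010]. Its sample complexity is governed by the star number [Hanneke and Yang, 2015, Hanneke, 2016]. Recent work bounds the number of examples needed for abstention [Jiang, 2026] and for certifying circuits [Back de Luca and Fountoulakis, 2026]. In our hard instances few examples suffice, and only computation is missing.

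The closest positive result is that of El-Yaniv and Wiener [2010], who implement a point-wise valid learner using an oracle that tests whether a sample is consistent with the class. For general classes described by circuits, this is an NP oracle. We replace it by interpolants, whose existence follows from $\mathrm{NP}\subseteq\mathrm{P/poly}$ and is not known to imply it, and we show that nothing weaker suffices.

The closest negative result that we know is due to Kalai and Kanade [2021]. They prove that learning with abstentions under arbitrary covariate shift is equivalent to reliable agnostic learning, which is evidence that it is harder than PAC learning. In that model, errors are averaged over a test distribution that the learner can sample. Cryptographic separations between other learning models include those of Blum [1994] and of Bun and Zhandry [2016], who also use threshold classes. Basing the hardness of improper PAC learning on NP-hardness faces known barriers [Applebaum et al., 2008]. Our lower bound allows improper learners and is equivalent to a worst-case assumption.

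The size of Craig interpolants was related to circuit complexity by Mundici [1984]; see also Schöning and Torán [2006]. It is the non-uniform version of the problem of separating disjoint NP pairs [Grollmann and Selman, 1988]. Interpolants for many formulas appear in Jhala and McMillan [2005]. Our lower bound borrows two ideas. The first is the use of codes for zero-error list decoding [Elias, 1988]. The second is that excluding possible answers to many instances of a problem yields small circuits for it [Amir et al., 2003].

### 1.2 SUMMARY OF CONTRIBUTIONS

Throughout, classes and efficient learners are given by polynomial-size circuits. Labels are deterministic, except in Corollary 1.

- **Efficient learners from small interpolants.** If Craig interpolants are small, every class of constant star number $s$ has an efficient learner that is never wrong. With $M$ examples, it abstains with probability at most $s/(M+1)$. Small interpolants for many formulas give the same result for polynomial $s$ (Theorem 1).
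- **A sharp lower bound.** If Craig interpolants are not small, there is an efficiently PAC learnable class of star number at most two on which memorizing and guessing is optimal among efficient learners. This holds up to an inverse polynomial, at infinitely many input lengths (Theorem 2).
- **Equivalences.** Together, these results characterize when polynomial sample complexity, or bounded star number, always suffices for efficient point-wise validity. Assuming efficient PAC learnability in addition changes neither answer (Theorem 3).

All proofs are in the appendix.

## 2 SETUP

All objects are indexed by a size parameter $n$, which we often suppress. The domain $\mathcal X_n$ consists of the binary strings of some length polynomial in $n$.

**Definition 1** (Succinct class). *A sequence $H=(H_n)$ of classes of functions $\mathcal X_n\to\{0,1\}$ is* succinct *if there are polynomial-size circuits $V_n,E_n$ with $H_n=\{E_n(w,\cdot):V_n(w)=1\}$.*

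A labelled sample is *realizable* if some $h\in H_n$ agrees with it. For a succinct class, realizability is recognized by polynomial-size nondeterministic circuits. A *realizable distribution* is a pair $(D,h)$ consisting of a marginal $D$ and a labeling rule $h\in H_n$.

A learner $\mathcal A$ maps a sample $S$ of $M$ i.i.d. examples to a function $\mathcal A(S):\mathcal X_n\to\{\{0\},\{1\},\{0,1\}\}$. It *answers* at $x$ if its output there is a singleton, and *abstains* otherwise. It is *efficient* if $(S,x)\mapsto\mathcal A(S)(x)$ is computed by randomized circuits of polynomial size. There is no other restriction on the form of its output.

**Definition 2** (Point-wise learning). *A learner is* $(\epsilon,\delta)$-successful *if, for every realizable $(D,h)$, both of the following hold with probability at least $1-\delta$:*

- *$h(x)\in\mathcal A(S)(x)$ for all $x$ in the support of $D$;*
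- *the learner abstains on a set of mass at most $\epsilon$.*

*The class is* efficiently point-wise learnable *if such learners exist with size polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

This is the point-wise success criterion of Ananthakrishnan et al., specialized to deterministic labels. Our lower bound applies to a weaker requirement. For a family $\mathcal P$ of realizable distributions, let

$$\mathrm{err}=\sup_{(D,h)\in\mathcal P}\ \max_{x:D(x)>0}\ \mathbb P[h(x)\notin\mathcal A(S)(x)],\qquad \mathrm{ans}=\inf_{(D,h)\in\mathcal P}\mathbb P[\mathcal A(S)\text{ answers at }X],$$

where $X\sim D$ is a fresh point. An $(\epsilon,\delta)$-successful learner has $\mathrm{err}\le\delta$ and $\mathrm{ans}\ge(1-\epsilon)(1-\delta)$.

**Definition 3** (Star number; Hanneke and Yang, 2015). *The* star number *of $H_n$ is the largest $s$ for which there are distinct points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in H_n$ such that, for all $i,j\ge1$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.*

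We use the known statistical theory in the following form.

**Observation 1.** *Let $H_n$ have star number $s\ge1$, and let $\mathcal P$ contain all realizable distributions. Some learner has $\mathrm{err}=0$ and $\mathrm{ans}\ge1-s/(M+1)$. Every learner has $\mathrm{ans}\le2\,\mathrm{err}+M/s$. Point-wise learning has polynomial sample complexity if and only if $s$ is polynomially bounded.*

We now define the problem that will govern efficiency.

**Definition 4** (Disjoint systems and selectors). *A* disjoint system *is a sequence of tuples $(A_1,\dots,A_m)$ of sets of strings, all of one polynomial length, with $\bigcap_iA_i=\emptyset$. The arity $m\geq 2$ is polynomially bounded, and the sets are recognized by nondeterministic circuits of size bounded by one polynomial. A* selector *is a function $f$ such that $z\notin A_{f(z)}$ for every $z$.*

*We write $\mathsf{Int}_2$ for the statement that every disjoint system of arity two has polynomial-size selector circuits. We write $\mathsf{Int}_{\rm poly}$ for the same statement about all disjoint systems.*

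Suppose that a propositional formula $\Phi(z,w)\wedge\Psi(z,w')$ is unsatisfiable. A Craig interpolant is a predicate of $z$ that follows from $\Phi$ and contradicts $\Psi$. This is the same as a selector for the sets $\{z:\exists w\,\Phi\}$ and $\{z:\exists w'\,\Psi\}$. Thus $\mathsf{Int}_2$ says that Craig interpolants have polynomial-size circuits. The following facts are standard.

**Observation 2.**

*(a) $\mathsf{Int}_2$ gives polynomial-size selectors for every constant arity.*

*(b) $\mathrm{NP}\subseteq\mathrm{P/poly}$ implies $\mathsf{Int}_{\rm poly}$.*

*(c) $\mathsf{Int}_2$ fails if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, if $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, or if one-way functions secure against polynomial-size circuits exist.*

## 3 LEARNING FROM SMALL INTERPOLANTS

In this section, $H$ is succinct and has star number at most $s\ge1$. We make one of two assumptions:

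$$\text{$s$ is constant and }\mathsf{Int}_2\text{ holds},\qquad\text{or}\qquad\text{$s$ is polynomially bounded and }\mathsf{Int}_{\rm poly}\text{ holds}.\tag{1}$$

In a realizable list of $s+1$ labelled points, some label is forced by the others. A selector can find such a label. This does not yet give a prediction, because the learner does not know the label of the test point and cannot check realizability. A second selector, whose defining system refers to the first, supplies the missing label.

**Lemma 1.** *Under (1), there are polynomial-size circuits $f$ and $g$ with the following property. Let $T$ be a list of $s$ points labelled by $h\in H_n$. Let $z$ be obtained by inserting $(x,y)$ into $T$ at position $i$, where $y$ is an arbitrary label. If $f(z)=i$, then $g(T,x)=h(x)$.*

Algorithm 1 adds the test point to the sample and uses $f$ to delete points until at most $s$ remain. It answers if the test point is deleted. Sorting ensures that the test point is treated like any training point.

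> **Algorithm 1** Pruning learner
>
> **Input:** sample $S$, test point $x$.
>
> 1. If $x$ occurs in $S$, return its label as a singleton.
> 2. For each $y\in\{0,1\}$, sort the distinct elements of $S\cup\{(x,y)\}$ lexicographically. While more than $s$ entries remain:
>    - Let $z$ consist of the first $s+1$ remaining entries, and delete entry number $f(z)$.
>    - If the deleted entry is $(x,y)$, return $\{g(T,x)\}$, where $T$ lists the other entries of $z$.
> 3. Return $\{0,1\}$.

**Theorem 1.** *Under (1), Algorithm 1 has size polynomial in $n$ and $M$. For every sample labelled by some $h\in H_n$, its output contains $h(x)$ at every $x\in\mathcal X_n$. Moreover,*

$$\mathrm{ans}\ge1-\frac{s}{M+1}.$$

*Consequently, $H$ is efficiently point-wise learnable from $O\big(\tfrac s\epsilon\log\tfrac2\delta\big)$ examples.*

A standard voting argument extends this to low approximation error. The learner is then required to agree with a good hypothesis wherever it answers.

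**Corollary 1.** *Assume (1) and let $0<\eta\le1/20$. There is a learner of size polynomial in $n$, $1/\eta$ and $\log(2/\delta)$ with the following property. For every distribution on $\mathcal X_n\times\{0,1\}$ and every $h\in H_n$ of error at most $\eta$, with probability at least $1-\delta$, the output contains $h(x)$ at every $x$ and abstains on mass at most $1600s\eta$.*

## 4 THRESHOLDS WITH A HOLE

We now turn any disjoint system into a class. Each hypothesis will be a threshold, possibly with one exceptional point. A single exception does not hinder PAC learning. A point-wise valid learner, however, must avoid answering wrongly there.

Fix a disjoint system. By repeating sets, we may assume that it is indexed by $I=\{0,1\}^r$, so that $m=2^r$.

**Lemma 2.** *There are affine maps $F_1,\dots,F_t:\{0,1\}^n\to I$ such that every set of $L+1$ strings is mapped onto $I$ by some $F_j$. One can take $L=2m^2-1$ and $t=2m^2n+1$. If $m=2$, one can take $L=1$ and $t=n$.*

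A *key* is a string $\phi=(z_1,c_1,\dots,z_t,c_t)$, where each $z_j$ is an input of the system and each $c_j\in I$. A string $y\in\{0,1\}^n$ *opens* $\phi$ if

$$z_j\in A_{c_j\oplus F_j(y)}\qquad\text{for all }j\le t.$$

The domain consists of all pairs $(\phi,y)$. Order the keys lexicographically, and put

$$h_\phi(\phi',y)=\mathbb 1[\phi'\le\phi].$$

Let $h_{\phi,e}$ agree with $h_\phi$ everywhere except at $(\phi,e)$, where it equals $0$. The class is

$$H_n=\{h_\phi:\phi\text{ is a key}\}\cup\{h_{\phi,e}:e\text{ opens }\phi\}.\tag{2}$$

Call a class a *chain* if the positive sets of its members are totally ordered by inclusion. A chain has VC dimension at most one.

**Lemma 3.** *The class (2) is succinct and has star number at most $2L$. If $m=2$, it is a chain. It is agnostically PAC learnable by a uniform polynomial-time algorithm whose sample size does not depend on $n$.*

In particular, domain-wide validity is available efficiently and without abstentions. For the finer guarantees, we consider very simple marginals. For $k=k(n)\le n$, let $Y_k=\{0,1\}^k\times\{0\}^{n-k}$, and let $D_\phi$ be uniform on $\{\phi\}\times Y_k$. Let $\mathcal P_k$ consist of all pairs $(D_\phi,h)$ with $h\in H_n$. The learner can read the marginal off any instance, so unlabelled data would not help it.

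**Theorem 2.** *Suppose that the disjoint system has no polynomial-size selectors. Then, for every efficient learner with sample size $M=M(n)$, every $k(n)\le n$ and every constant $c$, there are infinitely many $n$ for which, on $\mathcal P_k$,*

$$\mathrm{ans}\ \le\ 1-(1-2^{-k})^M+2\,\mathrm{err}+n^{-c}.\tag{3}$$

**Tightness.** Put $u=(1-2^{-k})^M$ and fix $\delta\le u/2$. Consider the learner that repeats the labels it has seen and, at an unseen point, guesses a uniformly random label with probability $2\delta/u$. It has $\mathrm{err}=\delta$ and $\mathrm{ans}=1-u+2\delta$. It therefore attains (3) without the last term, while using no knowledge of the class. By contrast, when $m=2$, an unrestricted learner has $\mathrm{err}=0$ and $\mathrm{ans}\ge1-2/(M+1)$.

**Label probabilities.** Ananthakrishnan et al. also study intervals that cover the conditional probability of label $1$. An interval of length less than one cannot contain both $0$ and $1$. So Theorem 2 applies to these learners as well, with every such interval counted as an answer.

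**Regions and decisiveness.** Take $m=2$ and $k=O(\log n)$, and consider the singleton regions of mass $\mu=2^{-k}$. When the target is $h_\phi$, all hypotheses with empirical error below one agree on the support, except at the string that opens $\phi$, if there is one. The class is therefore perfectly decisive on all but at most one of these regions after a single labelled example. This is the favourable situation in Theorem 4 of Ananthakrishnan et al.

Nevertheless, by (3), an efficient $(0.1,0.1)$-successful learner needs $M\ge1/(2\mu)$ for infinitely many $n$. Up to a logarithmic factor, that many examples already suffice to make the *overall* error smaller than $\mu$. Thus, when $\mathsf{Int}_2$ fails, efficient learners cannot in general realize the savings that decisiveness offers.

## 5 COMPARING COMPUTATIONAL COMPLEXITIES OF TASKS

The two reductions match, and give our main result.

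**Theorem 3.** *The following are equivalent.*

1. *$\mathsf{Int}_2$ holds.*
2. *Every succinct class of bounded star number is efficiently point-wise learnable.*
3. *Every succinct chain that is PAC learnable in polynomial time is efficiently point-wise learnable.*

*The following are also equivalent.*

4. *$\mathsf{Int}_{\rm poly}$ holds.*
5. *Every succinct class with polynomial point-wise sample complexity is efficiently point-wise learnable.*
6. *Statement 5 holds for the classes that are also PAC learnable in polynomial time.*

So an efficient PAC learner is of no general help. If point-wise validity could always be added efficiently to one, it could also be obtained for succinct classes of polynomial star number that have no known PAC learner.

**Corollary 2.** *Under any of the three assumptions in Observation 2(c), there is a succinct chain that is PAC learnable in polynomial time, has point-wise sample complexity $O(\frac1\epsilon\log\frac2\delta)$, and is subject to the bound (3). In particular, it is not efficiently point-wise learnable.*

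By Observation 2(b), removing the assumption from this corollary would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 6 CONCLUSION

For succinct classes with deterministic labels, point-wise validity is always efficiently attainable at polynomial sample complexity exactly when many-formula interpolants are small. For bounded star number, ordinary Craig interpolants decide the matter. If they are not small, efficient learners can be reduced to memorizing and guessing, even for a chain that is easy to PAC learn.

Three limitations remain. The equivalences concern circuits; the lower bound also covers uniform algorithms, but we do not prove a uniform equivalence. We do not know whether $\mathsf{Int}_2$ implies $\mathsf{Int}_{\rm poly}$. Finally, our hard classes are built for the purpose, and we do not characterize efficient coverage of label probabilities under stochastic labels.

## A PROOFS FOR SECTION 2

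**Proof of Observation 1.** Selectors always exist as functions. Hence the proof of Theorem 1, with size bounds ignored, gives the first claim and the sample bound $O(\frac s\epsilon\log\frac2\delta)$.

For the second claim, let $D$ be uniform on a star $x_1,\dots,x_s$, and let the target be $h_0$. Fix $i$. An answer at $x_i$ arises in one of three ways.

- The point $x_i$ is in the sample. This has probability at most $M/s$.
- The answer is wrong. This has probability at most $\mathrm{err}$.
- The point $x_i$ is not in the sample and the answer is $h_0(x_i)$. The target $h_i$ would then give the same sample and make this answer wrong. So this has probability at most $\mathrm{err}$.

Averaging over $i$ proves the bound. In particular, a $(0.1,0.1)$-successful learner needs $M\ge0.6s$. ∎

**Proof of Observation 2.** (a) Use induction on $m$. Take a selector for the pair $(A_1,\ A_2\cap\dots\cap A_m)$, and let $Q$ be the set of inputs on which it selects the second set. Outside $Q$, output $1$. On $Q$, use a selector for $(A_2\cap Q,\dots,A_m\cap Q)$, which is a disjoint system of arity $m-1$.

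(b) Under this assumption, nondeterministic circuits have equivalent deterministic circuits of polynomial size. Output the first $i$ with $z\notin A_i$.

(c) For a language in $\mathrm{NP}\cap\mathrm{coNP}$, a selector for the language and its complement decides it.

For a language in UP, let $A_b$ contain $(x,j)$ when $x$ has a witness whose $j$th bit is $b$. These two sets are disjoint. A selector recovers the witness whenever it exists, and the result can be checked.

For the last assumption, we follow Naor [1991]. One-way functions give a generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose output is pseudorandom against polynomial-size circuits [Håstad et al., 1999]. Choose a string $\rho$ that is not of the form $G(a)\oplus G(b)$. Then $A_0=\operatorname{range}G$ and $A_1=A_0\oplus\rho$ are disjoint. A selector equals $1$ on $A_0$ and $0$ on $A_1$. It therefore distinguishes either $G(a)$ or $G(a)\oplus\rho$, for uniform $a$, from a uniform string with advantage at least $1/2$. So it cannot have polynomial size. ∎

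## B PROOFS FOR SECTION 3

**Proof of Lemma 1.** Let $z$ range over lists of $s+1$ labelled points. For $i\le s+1$, let $A_i$ contain $z$ if $z$ is realizable and remains realizable when its $i$th label is flipped. These sets have polynomial-size nondeterministic circuits.

Suppose that $z$ lies in every $A_i$. Its points are distinct, since one copy of a repeated point cannot be flipped alone. They then form a star of size $s+1$, which is impossible. So the $A_i$ form a disjoint system. By (1) and Observation 2(a), it has a polynomial-size selector $f$.

Say that a list $T$ of $s$ labelled points *pins* $x$ if, for some label $y$ and position $i$, inserting $(x,y)$ at position $i$ gives a list $z$ with $f(z)=i$. This condition is decided by a deterministic circuit of polynomial size. If it holds, then $z\notin A_i$. Hence $T\cup\{(x,0)\}$ and $T\cup\{(x,1)\}$ are not both realizable. It follows that

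$$B_b=\{(T,x):T\text{ pins }x\text{ and }T\cup\{(x,b)\}\text{ is realizable}\},\qquad b\in\{0,1\},$$

form a disjoint system of arity two. Let $f'$ be a polynomial-size selector for it, and put $g=1-f'$.

If $T$ is labelled by $h$ and pins $x$, then $(T,x)\in B_{h(x)}$. Therefore $f'(T,x)\ne h(x)$, and $g(T,x)=h(x)$. ∎

**Proof of Theorem 1.** The algorithm sorts two lists and evaluates $f$ at most $2(M+1)$ times, which gives the size bound. Answers in Step 1 are correct. In Step 2, the list $T$ consists of training examples, so the answer is correct by Lemma 1.

To bound the abstention probability, draw $M+1$ independent examples labelled by $h$, and let $Z$ be the set that they form. Carrying out the deletion procedure on $Z$ to the end leaves at most $s$ survivors.

Suppose that the learner, trained on all examples except the $i$th, abstains at $x_i$. By Step 1, the point $x_i$ occurs only once among the $M+1$ examples. The run with $y=h(x_i)$ is exactly the deletion procedure on $Z$, so $(x_i,h(x_i))$ is a survivor. This can happen for at most $s$ indices $i$. By exchangeability, the abstention probability is at most $s/(M+1)$.

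With $M=\lceil2s/\epsilon\rceil$, Markov's inequality shows that the abstention mass is at most $\epsilon$ with probability at least $1/2$. Run the algorithm on $\lceil\log_2(2/\delta)\rceil$ independent samples, and answer whenever some run answers. All answers remain correct, and the abstention mass exceeds $\epsilon$ with probability at most $\delta$. ∎

**Proof of Corollary 1.** Run Algorithm 1 on $R$ independent blocks of $b=\lfloor1/(20\eta)\rfloor$ examples. Output $\{y\}$ if more than half of the runs do so, and abstain otherwise.

Call a block *good* if all its labels agree with $h$ and its run abstains on mass at most $20s/(b+1)\le400s\eta$. The first condition fails with probability at most $1/20$. For the block relabelled by $h$, the second fails with probability at most $1/20$, by Theorem 1 and Markov's inequality. So each block is good with probability at least $9/10$. By Hoeffding's inequality, $R=O(\log(2/\delta))$ ensures that at least $3R/4$ blocks are good with probability at least $1-\delta$.

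On that event, every majority includes a good block, so every answer agrees with $h$. The learner abstains at $x$ only if at least $R/4$ good runs abstain there. Such points have total mass at most $4\cdot400s\eta$. ∎

## C PROOFS FOR SECTIONS 4 AND 5

**Proof of Lemma 2.** For $m=2$, take $F_j(y)=y_j$. Any two distinct strings differ in some coordinate.

In general, put $K=2m^2$ and fix a set of $K$ strings. The values of a uniformly random affine map over $\mathbb F_2$ are uniform and pairwise independent. The number of strings mapped to a given $i\in I$ thus has mean $K/m$ and variance at most $K/m$. By Chebyshev's inequality, it is zero with probability at most $m/K$. So the set is mapped onto $I$ with probability at least $1-m^2/K=1/2$.

There are at most $2^{nK}$ such sets. With $t=nK+1$ independent maps, the probability that some set fails for all of them is at most $2^{nK-t}<1$. ∎

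**Proof of Lemma 3.** Describe $h_\phi$ by $\phi$. Describe $h_{\phi,e}$ by $\phi$, $e$ and witnesses for the $t$ memberships which show that $e$ opens $\phi$. Polynomial-size circuits can check and evaluate these descriptions, so the class is succinct.

At most $L$ strings open any key. Indeed, if $L+1$ strings opened $\phi$, some $F_j$ would map them onto $I$. Then $z_j$ would belong to every $A_i$.

For $a\le L$, consider all the $h_\phi$, together with the hypotheses $h_{\phi,e}$ in which $e$ is the $a$th opening of $\phi$. They form a chain. Thus $H_n$ is a union of $L$ chains, and it is a single chain when $m=2$.

Consider a star with centre $h_0$, and two of its other hypotheses with $h_i\le h_j$ point-wise and $i\ne j$.

- If $h_0(x_i)=h_0(x_j)=0$, then $h_j(x_i)\ge h_i(x_i)=1$, which contradicts the definition of a star.
- If $h_0(x_i)=h_0(x_j)=1$, then $h_i(x_j)\le h_j(x_j)=0$, which is again a contradiction.

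Each chain therefore contributes at most two points to the star, and the star number is at most $2L$.

For PAC learning, let $G_n\supseteq H_n$ consist of the zero function, all $h_\phi$, and all $h_{\phi,e}$ with $e$ arbitrary. No three distinct points, listed in nondecreasing order of their keys, can be labelled $(0,0,1)$ by $G_n$. Hence $G_n$ has VC dimension at most two. Every behaviour of $G_n$ on a sample is attained by the zero function, or by $h_\phi$ or $h_{\phi,e}$ with $(\phi,e)$ a sample point. Empirical risk minimization over $G_n$ therefore takes polynomial time, and the standard VC bounds finish the proof. ∎

**Proof of Theorem 2.** Suppose that (3) fails for all sufficiently large $n$. We construct polynomial-size selectors. Put $\eta=n^{-c}$ and $u=(1-2^{-k})^M$, so that

$$\mathrm{ans}>1-u+2\,\mathrm{err}+\eta.$$

*Step 1: the learner tests openings.* Define a randomized test on a key $\phi$ and a string $y\in Y_k$. Draw $M$ points from $D_\phi$, label them all $1$, and run the learner. Accept if $(\phi,y)$ was not drawn and the output at $(\phi,y)$ is $\{1\}$. The test has polynomial size, and it has two properties.

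(i) *If $y$ opens $\phi$, the test accepts with probability at most $\mathrm{err}$.* Here $h_{\phi,y}\in H_n$. When $(\phi,y)$ is not drawn, the simulated sample is exactly the one that this target would produce. For this target, the output $\{1\}$ is wrong at $(\phi,y)$, which is a point of the support.

(ii) *For every $\phi$ and uniformly random $y\in Y_k$, the test accepts with probability greater than $\mathrm{err}+\eta$.* The simulated sample is a true sample for the target $h_\phi\in H_n$. The learner answers at $(\phi,y)$ with probability at least $\mathrm{ans}$. It outputs $\{0\}$ there with probability at most $\mathrm{err}$, and the point is drawn with probability $1-u$. So the test accepts with probability at least $\mathrm{ans}-\mathrm{err}-(1-u)>\mathrm{err}+\eta$.

*Step 2: an advantage against every distribution.* Let $\mathcal R=\{(z,i):z\in A_i\}$. If $\mathcal R$ is empty, any constant function is a selector. Otherwise, let $\nu$ be any distribution on $\mathcal R$.

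Independently draw a uniform $y\in Y_k$, pairs $(z_1,i_1),\dots,(z_t,i_t)\sim\nu$, and uniform indices $i'_1,\dots,i'_t\in I$. For $0\le a\le t$, let $\phi^{(a)}$ be the key with components $z_j$ and

$$c_j=\begin{cases}F_j(y)\oplus i'_j,&j\le a,\\ F_j(y)\oplus i_j,&j>a.\end{cases}$$

Let $p_a$ be the probability that the test accepts $(\phi^{(a)},y)$.

The string $y$ always opens $\phi^{(0)}$, so $p_0\le\mathrm{err}$ by (i). The key $\phi^{(t)}$ is independent of $y$, so $p_t>\mathrm{err}+\eta$ by (ii). Hence $p_a-p_{a-1}\ge\eta/t$ for some $a\geq 1$.

These two experiments differ only in whether position $a$ uses $i_a$ or $i'_a$. By averaging, we can fix $y$, all other positions and the coins of the test so that the gap is preserved. Let $d(z,i)$ indicate that the test rejects when position $a$ holds $(z,F_a(y)\oplus i)$. Then $d$ is a deterministic circuit of size at most some polynomial $q(n)$ that does not depend on $\nu$, and

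$$\mathbb E_{(z,i)\sim\nu}\big[\Delta_d(z,i)\big]\ge\frac\eta t,\qquad\text{where}\quad\Delta_d(z,i)=d(z,i)-\frac1m\sum_{i'\in I}d(z,i').$$

*Step 3: one circuit for all inputs.* Apply the minimax theorem to the finite game between pairs in $\mathcal R$ and circuits of size at most $q(n)$, with payoff $\Delta_d(z,i)\in[-1,1]$. By Step 2, there is a distribution over these circuits such that

$$\mathbb E_d[\Delta_d(z,i)]\ge\eta/t\qquad\text{for every }(z,i)\in\mathcal R.$$

Draw $N=\lceil2(t/\eta)^2\ln(2|\mathcal R|)\rceil$ circuits from it independently. The number $N$ is polynomially bounded. By Hoeffding's inequality and a union bound, with probability at least $1/2$ their sum $\Sigma=d_1+\dots+d_N$ satisfies

$$\Sigma(z,i)>\frac1m\sum_{i'\in I}\Sigma(z,i')\qquad\text{for every }(z,i)\in\mathcal R.$$

Fix such a sum, and let $f(z)$ be an index that minimizes $\Sigma(z,\cdot)$. A minimum cannot exceed the average, so $(z,f(z))\notin\mathcal R$ for every $z$. Thus $f$ is a selector.

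This selector has polynomial size for all sufficiently large $n$, and the finitely many other $n$ do not affect that property. This contradicts the hypothesis. ∎

**Proof of Theorem 3 and Corollary 2.** Theorem 1 gives $1\Rightarrow2$. Together with Observation 1, it gives $4\Rightarrow5$. Chains have star number at most two, so $2\Rightarrow3$. The implication $5\Rightarrow6$ is immediate.

For the converses, take a disjoint system without polynomial-size selectors, of arity two if $\mathsf{Int}_2$ fails, and form the class (2). By Lemma 3 and Observation 1, it is succinct, is PAC learnable in polynomial time, and has polynomial point-wise sample complexity. In arity two, it is a chain with point-wise sample complexity $O(\frac1\epsilon\log\frac2\delta)$.

An efficient $(0.1,0.1)$-successful learner for this class would have $\mathrm{ans}\ge0.81$ and $\mathrm{err}\le0.1$. Theorem 2, with $k=n$ and $c=1$, would then give

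$$0.81\le M2^{-n}+0.2+1/n$$

for infinitely many $n$. This is impossible for polynomial $M$. Hence $3\Rightarrow1$ and $6\Rightarrow4$. Corollary 2 follows from the same construction and Observation 2(c). ∎
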